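# A Short Proof of the Optimal Convergence Rates for Distributed Nyström Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Nyström approximation (`DNyström`) averages local ridge estimators that share one set of centers. Li, Liu and Wang (2023) gave optimal rates for it in expectation and in probability, through two separate error decompositions. We derive both rates from one application of the Cauchy–Schwarz inequality, which reduces the analysis to the mean of the inverse local covariance operators. The proof does not distinguish the attainable from the non-attainable case and imports no result on Nyström approximation. It also shows that the bound in probability allows as many partitions as the bound in expectation. Two conditions in the original statements need correction, as we show by counterexamples: leverage scores sampling needs the logarithmic factor that appears only in the original proofs, and the bounds fail at the endpoint $2r+\gamma=\alpha$.

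## 1. Introduction

Kernel ridge regression (KRR) attains minimax optimal rates (Caponnetto and De Vito, 2007), but solving it directly takes time cubic in the sample size. Two standard remedies are to average estimators trained on disjoint subsets (Zhang et al., 2015) and to restrict the solution to the span of a few Nyström centers (Rudi et al., 2015). The `DNyström` estimator of Li, Liu and Wang (2023), hereafter LLW, combines them with centers shared by all subsets. Their Theorems 11 and 16 state that it keeps the optimal rate, even when the target lies outside the kernel space.

Their proof compares every local covariance operator with the population one, and then carries fractional operator powers through a chain of intermediate estimators. Neither step is needed. Because the estimator is an average, it is enough to control the average of the local inverses.

### 1.1 Contributions

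**1) One short proof.** A single deterministic decomposition covers every $r\in(0,1]$, both sampling schemes and both kinds of guarantee. The only results we quote are the matrix Bernstein inequality and Hoeffding's inequality in Hilbert space.

**2) No loss of strength.** For $2r+\gamma>\alpha$, no factor $\log N$ enters the rate, the number of partitions or the number of uniform centers. In probability, the admissible number of partitions is the square of that in LLW.

**3) Two corrections.** Our statement is weaker than the printed ones in two places. In both, we prove that the printed statement is false. These counterexamples play no part in the main proof.

### 1.2 Related Work

**1) Distributed learning.** Lin and Cevher (2020) and Sun and Wu (2021) treat the non-attainable case without Nyström centers. From the former we borrow the device of applying concentration at a larger regularization level. Like LLW, Lin et al. (2020) and Meng et al. (2026) allow fewer partitions in probability than in expectation. The mean of inverse local Hessians is a familiar object in distributed optimization and linear regression (Wang et al., 2018; Dereziński and Mahoney, 2019; Dobriban and Sheng, 2021).

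**2) Nyström approximation.** Our treatment of leverage scores follows the projection argument of Alaoui and Mahoney (2015) and Rudi et al. (2015). Handling non-attainable targets through a supremum bound on the population solution follows Fischer and Steinwart (2020). Wang and Wang (2026) analyze random projections on one machine under an embedding condition, with logarithmic factors in the projection dimension.

**3) Rank-one updates.** Mourtada and Rosasco (2022) analyze ridge regression with the Sherman–Morrison formula, for sample sizes of order at least $1/\lambda$. Our Lemma 12 needs only order $\lambda^{-\alpha}$. It exchanges samples one at a time for multiples of the population covariance. This idea appears in Cheng and Montanari (2024) and is related to the barrier method (Batson et al., 2012; Srivastava and Vershynin, 2013).

## 2. Distributed Nyström Approximation

Let $(x_i,y_i)_{i=1}^N$ be i.i.d. from a distribution $\rho$ with $|y|\le B$, input marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. Let $K$ be a Mercer kernel on a compact space $\mathcal X$ with $K(x,x)\le\kappa^2$. Its reproducing kernel Hilbert space is $(\mathcal H,\|\cdot\|_K)$, and $K_x=K(x,\cdot)$. The norm of $L^2_{\rho_X}$ is $\|\cdot\|_\rho$.

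Split the indices, independently of the data, into blocks $I_1,\dots,I_m$ of size $n=N/m$. Let $\mathcal H_M$ be the span of $K_{\tilde x}$ over $M$ centers $\tilde x$ drawn from all $N$ inputs. The `DNyström` estimator is

$$
\bar f=\frac1m\sum_{j=1}^m\hat f_j,\qquad 
\hat f_j=\arg\min_{f\in\mathcal H_M}\ \frac1n\sum_{i\in I_j}(f(x_i)-y_i)^2+\lambda\|f\|_K^2 .
$$

The centers are drawn without using the labels, by one of the two schemes of Rudi et al. (2015) on which LLW rely.

- **Uniform sampling.** Choose $M\le N$ indices uniformly without replacement.
- **Leverage scores sampling.** Let $\mathbf K$ be the kernel matrix, $\ell_i=(\mathbf K(\mathbf K+\lambda N I)^{-1})_{ii}$ and $\ell=\sum_i\ell_i$. Draw $M$ indices independently with probabilities $\pi_i\ge\beta\ell_i/\ell$, for a fixed $\beta\in(0,1]$. Exact scores correspond to $\beta=1$.

## 3. Main Results

We write $\preceq$ for the order on self-adjoint operators, and $\|v\|_T^2=\langle v,Tv\rangle_K$ for $T\succeq0$.

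**Definition 1 (Effective dimension)** *Let $S:\mathcal H\to L^2_{\rho_X}$ be the inclusion, $L=SS^*$, $C=S^*S=\mathbb E\,K_x\otimes K_x$ and $C_\mu=C+\mu I$. Set*
$$\mathcal N(\mu)=\operatorname{Tr}(CC_\mu^{-1})=\mathbb E\|K_x\|^2_{C_\mu^{-1}},\qquad \mathcal N_\infty(\mu)=\sup_x\|K_x\|^2_{C_\mu^{-1}}.$$

The following are Assumptions 5–7 of LLW.

**Assumption 2 (Regularity)** *$f_\rho=L^rg$ with $r\in(0,1]$ and $\|g\|_\rho\le R$.*

**Assumption 3 (Capacity)** *$\mathcal N(\mu)\le C_0\mu^{-\gamma}$ for all $\mu>0$, with $\gamma\in(0,1]$.*

**Assumption 4 (Compatibility)** *$\mathcal N_\infty(\mu)\le C_1\mu^{-\alpha}$ for all $\mu>0$, with $\alpha\in[\gamma,1]$.*

Throughout, $2r+\gamma\ge\alpha$, $\delta\in(0,1/4]$, and

$$
\lambda=N^{-\frac1{2r+\gamma}},\qquad \Delta=N\lambda^\alpha=N^{\frac{2r+\gamma-\alpha}{2r+\gamma}},\qquad \tau=\log(2/\delta).
$$

The optimal rate is $N^{-2r/(2r+\gamma)}=\lambda^{2r}=\lambda^{-\gamma}/N$. Constants, including those hidden in $\lesssim$, depend only on $r,\gamma,\alpha,B,R,\kappa,C_0,C_1,\beta$ and the number $a$ in Theorem 7.

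### 3.1 Existing Results for `DNyström`

LLW assume $M\gtrsim\lambda^{-\alpha}$ for uniform sampling and $M\gtrsim\lambda^{-\gamma}$ for leverage scores sampling. They state that, with probability $1-4\delta$:

- (Theorem 11) $\mathbb E\|\bar f-f_\rho\|_\rho^2\lesssim\tau^2\lambda^{2r}$ if $m\lesssim\Delta$;
- (Theorem 16) $\|\bar f-f_\rho\|_\rho^2\lesssim\tau^2\lambda^{2r}$ if $m\lesssim\sqrt\Delta$.

Their Appendices A.3 and A.4 show what the notation suppresses. Both proofs require $n\ge16\,\mathcal N_\infty(\lambda)\tau$, which under Assumption 4 takes the form $m\tau\lesssim\Delta$. Both also require an extra factor of order $\log(N/\delta)$ in $M$, under either sampling scheme.

### 3.2 Optimal Convergence Rates in Expectation and in Probability

**Definition 5** *Let $f_\mu=C_\mu^{-1}S^*f_\rho$, $\eta=f_\rho-f_\lambda$ and $\|\eta\|_N^2=\frac1N\sum_i\eta(x_i)^2$. Let $\tilde f$ be the `DNyström` estimator computed from the labels $f_\rho(x_i)$. Put*

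$$
\widehat C_j=\frac1n\sum_{i\in I_j}K_{x_i}\otimes K_{x_i},\qquad A_j=\widehat C_j+\lambda I,\qquad A=\frac1m\sum_jA_j=\widehat C+\lambda I,\qquad H=\frac1m\sum_jA_j^{-1}.
$$

*The averaging factor $\Theta=\|H^{1/2}C_\lambda H^{1/2}\|$ is the least number with $H\preceq\Theta C_\lambda^{-1}$.*

For any $u_1,\dots,u_m\in\mathcal H$ with mean $\bar u$, the Cauchy–Schwarz inequality gives

$$\|\bar u\|_{C_\lambda}^2=\frac1m\sum_j\langle C_\lambda\bar u,u_j\rangle_K\le\|C_\lambda\bar u\|_H\Big(\frac1m\sum_j\|u_j\|_{A_j}^2\Big)^{1/2}.$$

Since $\|C_\lambda\bar u\|_H^2\le\Theta\|\bar u\|_{C_\lambda}^2$, it follows that

$$
\|\bar u\|_\rho^2\le\|\bar u\|_{C_\lambda}^2\le\frac\Theta m\sum_j\|u_j\|_{A_j}^2. \tag{1}
$$

So each local error may be measured in its own empirical norm, in which the local estimator is an orthogonal projection. Inequality (1) is deterministic, so the dependence between the centers and the blocks does no harm.

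**Lemma 6 (Error decomposition)** *Let $\mathcal D=\min_{h\in\mathcal H_M}\|f_\lambda-h\|_A$. For all inputs and centers,*

$$
\|\tilde f-f_\lambda\|_\rho^2\le\Theta\Big(\underbrace{\mathcal D^2}_{\text{Nyström error}}+\underbrace{2\|\eta\|_N^2}_{\text{empirical error}}+\underbrace{2\Theta\lambda^2\|f_\lambda\|^2_{C_\lambda^{-1}}}_{\text{approximation error}}\Big). \tag{2}
$$

*Moreover, there are $w_i\in\mathcal H$, not depending on the labels, such that*

$$
\bar f-\tilde f=\sum_{i=1}^N(y_i-f_\rho(x_i))\,w_i,\qquad \sum_{i=1}^N\|w_i\|_\rho^2\le\frac{\Theta\,\mathcal N(\lambda)}N. \tag{3}
$$

**Theorem 7 (Excess risk bounds for `DNyström`)** *Let Assumptions 2–4 hold and fix any $a\ge1$. Put $\Lambda=1$ if $2r+\gamma>\alpha$, and $\Lambda=\log^{1+1/\alpha}(3N)$ if $2r+\gamma=\alpha$. There is a constant $c$ with the following property. Suppose that*

$$
m\tau\le a\Delta,\qquad 
M\ge\begin{cases}\tau\lambda^{-\alpha}/a&\text{for uniform sampling,}\\ c\,\lambda^{-\gamma}\log(N/\delta)&\text{for leverage scores sampling.}\end{cases}
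$$

*Then*

$$\mathbb E\|\bar f-f_\rho\|_\rho^2\le c\,\Lambda^2N^{-\frac{2r}{2r+\gamma}},$$

*and with probability at least $1-4\delta$,*

$$\|\bar f-f_\rho\|_\rho^2\le c\,\Lambda^2N^{-\frac{2r}{2r+\gamma}}\log(2/\delta).$$

*On the same event, the last bound also holds for the conditional expectation of $\|\bar f-f_\rho\|_\rho^2$ given the inputs and centers.*

**Remark 8** For $2r+\gamma>\alpha$, this contains Theorem 11 of LLW, whether its expectation is read as full or conditional. It also contains their Theorem 16, with $\Delta$ in place of $\sqrt\Delta$. In both cases $\tau^2$ improves to $\tau$. Of the factors $\log N$ that their proofs require in $M$, only the one for leverage scores remains. For the full expectation, take $\delta=1/4$.

### 3.3 Limits of the Conditions

The logarithm for leverage scores cannot be dropped.

**Proposition 9** *For all admissible $r,\gamma,\alpha$ there are noiseless problems, indexed by $N$, with $B=R=\kappa=1$ and $C_0=C_1=2$, such that the following holds. If $M=o(\lambda^{-\gamma}\log N)$ centers are drawn by exact leverage scores, then $\|\bar f-f_\rho\|_\rho^2\gtrsim\lambda^{r}$ with probability tending to one.*

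At the endpoint $2r+\gamma=\alpha$, the condition of LLW reads $m\lesssim1$. If its hidden constant is below one, the case is empty. If it admits $m=1$, the claimed bounds fail.

**Proposition 10** *Let $2r+\gamma=\alpha$ and let $k\ge3$ be an integer. For every large multiple $N$ of $k$ there is a noiseless problem with $B=C_0=1$, $R=\kappa^2=2$ and $C_1=2/\log^2k$ such that, for $m=1$ and $M=N-N/k$ uniform centers,*

$$
\mathbb P\Big(\|\bar f-f_\rho\|_\rho^2\ge\tfrac1{200}\,(k/\log^6k)^{1/\alpha}\,\lambda^{2r}\Big)\ge e^{-7}/k .
$$

Taking $\delta=e^{-9}/k$ and $k\to\infty$ contradicts any bound $c\,\tau^2\lambda^{2r}$ on the error or its conditional expectation. This happens even though $n\ge16\,\mathcal N_\infty(\lambda)\tau$ and $M\ge\frac23\lambda^{-\alpha}$. For $\alpha<1$, the bound on the full expectation fails as well.

We do not claim that our power of the logarithm at the endpoint is sharp. Nor do we decide whether it can be removed in special cases, such as the full expectation with $\alpha=1$, or leverage scores with the extra logarithm in $M$.

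### 3.4 Compared with Related Work

**1) Steps removed.** LLW use two decompositions, a separate estimate of the distributed error, an empirical integral operator, the Cordes inequality and a case split at $r=1/2$. They also import three lemmas on Nyström approximation from Rudi et al. (2015). Appendices A.1–A.3 below need none of these.

**2) The step replaced.** Lemma 22 of LLW asserts that $\|C_\lambda^{-1/2}(C-\widehat C_j)C_\lambda^{-1/2}\|\le1/2$ with probability $1-\delta$ once $n\ge16\,\mathcal N_\infty(\lambda)\tau$. This omits a dimension factor. Take $J$ equally likely points, $K(x,x')=\mathbf 1\{x=x'\}$ and $\lambda=1/(2J)$, so that $\mathcal N_\infty(\lambda)\le J$. As $J\to\infty$, a sample of size $\lceil16J\tau\rceil$ misses some point with probability tending to one, and the norm is then at least $2/3$. Repairing that lemma costs a factor $\log N$ in the number of partitions. Working with $\Theta$ avoids this cost.

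## 4. Conclusion

The optimal rates of `DNyström` follow from a projection in each block, inequality (1), and a bound on the mean of the local inverses. Individual blocks need not approximate the population covariance. For this reason one argument gives the same range of partitions in expectation and in probability.

## Appendix A. Proofs

### A.1 Operators

We first record the form of Bernstein's inequality that we use.

**Lemma 11** *Let $Y_1,\dots,Y_k$ be i.i.d. self-adjoint operators on a separable Hilbert space, with $0\preceq Y_1\preceq bI$, $\mathbb EY_1\preceq I$ and $\operatorname{Tr}\mathbb EY_1\le q$. For $t\ge2$, with probability at least $1-2qe^{-t}$,*
$$\Big\|\frac1k\sum_iY_i-\mathbb EY_1\Big\|\le\frac14+\frac{5bt}k .$$

**Proof** Hsu et al. (2012, Theorem 4 of the arXiv version) prove the following. If $X_i$ are i.i.d. centered symmetric matrices with $X_i\preceq bI$, $\mathbb EX_i^2\preceq vI$ and $\operatorname{Tr}\mathbb EX_i^2\le vq$, then for $s>0$,

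$$\mathbb P\Big(\lambda_{\max}\Big(\frac1k\sum_iX_i\Big)>\sqrt{\frac{2vs}k}+\frac{bs}{3k}\Big)\le\frac{qs}{e^s-s-1}.$$

Take $X_i=\pm(Y_i-\mathbb EY_i)$, $v=b$ and $s=2t$. The right side is then at most $qe^{-t}$, and $2\sqrt z\le\frac14+4z$ gives the stated form. In infinite dimension, apply this to increasing finite-dimensional compressions of the $Y_i$ and pass to the limit. ■

The next lemma bounds both the averaging factor and the error of uniform centers. Put $d=C_1\lambda^{-\alpha}$ and $T=\lambda^2C_\lambda^{-1}$, so that $T\preceq\lambda I$.

**Lemma 12 (Expected inverse)** *Let $x_1,\dots,x_k$ be i.i.d. from $\rho_X$, let $\widehat\Sigma=\frac1k\sum_iK_{x_i}\otimes K_{x_i}$ and let $p=2/\alpha$. Then*
$$\mathbb E(\widehat\Sigma+T)^{-1}\preceq4p\,\max\{1,6pd/k\}^p\;C_\lambda^{-1}.$$

**Proof** Let $k'=\max\{k,6pd\}$, $s_i=(i/k')^p$ and $\epsilon_i=s_i-s_{i-1}$. By convexity, $\epsilon_i\le ps_i/i\le p/k$. Exchange the samples one at a time for multiples of $C$, by setting

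$$U_i=T+s_iC+2\sum_{l>i}\epsilon_l\,K_{x_l}\otimes K_{x_l},\qquad 0\le i\le k .$$

Fix $i\ge1$ and put $\mu=\lambda/\sqrt{s_i}\ge\lambda$. Since $\frac{\mu^2}{\sigma+\mu}+\sigma\ge\frac{\sigma+\mu}2$ for $\sigma\ge0$,

$$U_i\succeq s_i(\mu^2C_\mu^{-1}+C)\succeq\tfrac12s_iC_\mu. \tag{4}$$

Assumption 4 at level $\mu$ now gives, for every $x$,

$$\epsilon_i\|K_x\|^2_{U_i^{-1}}\le\frac{2p}i\,d\,s_i^{\alpha/2}=\frac{2pd}{k'}\le\frac13 .$$

Equivalently, $\epsilon_iK_x\otimes K_x\preceq\frac13U_i$. Integrating over $x$ shows that $V=U_i-\epsilon_iC\succeq\frac23U_i$, and hence $2\epsilon_i\|K_x\|^2_{V^{-1}}\le1$.

We have $U_{i-1}=V+2\epsilon_iK_{x_i}\otimes K_{x_i}$, and $V$ does not depend on $x_i$. The Sherman–Morrison formula, followed by $1-z\le(1+z)^{-1}$, yields

$$
\mathbb E_{x_i}U_{i-1}^{-1}=V^{-1}-\mathbb E_{x}\frac{2\epsilon_i\,V^{-1}(K_x\otimes K_x)V^{-1}}{1+2\epsilon_i\|K_x\|_{V^{-1}}^2}\preceq V^{-1}-\epsilon_iV^{-1}CV^{-1}\preceq(V+\epsilon_iC)^{-1}=U_i^{-1}.
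$$

Chaining these inequalities and using (4) gives $\mathbb EU_0^{-1}\preceq U_k^{-1}\preceq2s_k^{-1}C_\lambda^{-1}$. The claim follows because $U_0\preceq2p(\widehat\Sigma+T)$. ■

### A.2 Estimates for Error Terms

We work under the hypotheses of Theorem 7. Comparing $\hat f_j$ with $0$ gives $\lambda\|\hat f_j\|_K^2\le B^2$, so that always

$$\|\bar f-f_\rho\|_\rho^2\lesssim1/\lambda. \tag{5}$$

We may therefore assume that $N$ exceeds any given constant, and in particular that $\mathcal N(\lambda)\le N$. Set $t=\log(10N^2/(\lambda^3\delta))$, so that $t\lesssim\tau+\log N$. The condition $m\tau\le a\Delta$ gives

$$\frac dn=\frac{C_1m}\Delta\lesssim\frac1\tau,\qquad \frac{dt}N=\frac{C_1t}\Delta\lesssim\Lambda. \tag{6}$$

Lemmas 13 and 15 apply Lemma 11 at most $m+3$ times in total, always with this $t$ and with $q=N$. Let $E$ be the event that all these applications succeed. It does not involve the labels, and $\mathbb P(E^c)\le\lambda^3\delta$.

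#### A.2.1 Estimate for the averaging factor

**Lemma 13** *On $E$, we have $\Theta\lesssim\Lambda$.*

**Proof** Let $\omega=\max\{1,(20dt/n)^{1/\alpha}\}$ and $\mu=\omega\lambda$, so that $\mathcal N_\infty(\mu)\le n/(20t)$. In each block, Lemma 11 for $C_\mu^{-1/2}(K_{x_i}\otimes K_{x_i})C_\mu^{-1/2}$ gives $\widehat C_j+\mu I\succeq\frac12C_\mu$. Therefore

$$C_\lambda\preceq2\omega A_j\qquad\text{for all }j, \tag{7}$$

and $\Theta\le2\omega$. If $\omega=1$ or $\tau\ge\log N$, then $\omega\lesssim1$ by (6), and we are done.

Otherwise $t\lesssim\log N$. Also $\omega\lesssim t^{1/\alpha}m/\Delta$, because $m/\Delta\le a$ and $\alpha\le1$. By Lemma 12 and (6), $\mathbb EA_j^{-1}\preceq c_1C_\lambda^{-1}$ for a constant $c_1$. Apply Lemma 11 across the blocks to

$$Y_j=c_1^{-1}C^{1/2}A_j^{-1}C^{1/2}\,\mathbf 1\{C_\lambda\preceq2\omega A_j\},$$

which satisfy $\|Y_j\|\le2\omega/c_1$ and $\mathbb EY_j\preceq CC_\lambda^{-1}$. By (7), all the indicators equal one on $E$. Hence

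$$
\Theta\le\lambda\|H\|+\|C^{1/2}HC^{1/2}\|\le1+\frac54c_1+\frac{10\omega t}m\lesssim1+\frac{(\log N)^{1+1/\alpha}}\Delta\lesssim\Lambda.\qquad■
$$

#### A.2.2 Estimate for the approximation and empirical errors

**Lemma 14** *For every $\mu>0$,*

$$\mu\|f_\mu\|_{C_\mu^{-1}}\le\|f_\rho-f_\mu\|_\rho\le R\mu^r. \tag{8}$$

*In particular $\mathbb E\|\eta\|_N^2\le R^2\lambda^{2r}$. Moreover, $\|\eta\|_N^2\lesssim\tau\lambda^{2r}$ with probability at least $1-\delta$.*

**Proof** The squares of the first two quantities in (8) are

$$\mu^2\langle f_\rho,L(L+\mu I)^{-3}f_\rho\rangle_\rho\qquad\text{and}\qquad\mu^2\langle f_\rho,(L+\mu I)^{-2}f_\rho\rangle_\rho .$$

So (8) follows from $f_\rho=L^rg$ and $\mu\sigma^r/(\sigma+\mu)\le\mu^r$.

Next, $\partial_\mu f_\mu=-C_\mu^{-1}f_\mu$. For $\mu\le1$, inequality (8) and $2r+\gamma\ge\alpha$ give

$$|\partial_\mu f_\mu(x)|\le\|K_x\|_{C_\mu^{-1}}\|f_\mu\|_{C_\mu^{-1}}\lesssim\mu^{r-1-\alpha/2}\le\mu^{-1-\gamma/2}.$$

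Integrate over $[\lambda,1]$ and use $|f_1|\le\kappa B$ and $|f_\rho|\le B$. This gives $\sup_x\eta(x)^2\lesssim\lambda^{-\gamma}=N\lambda^{2r}$. Now apply Lemma 11 to the scalars $\eta(x_i)^2/(R^2\lambda^{2r})$, with $b\lesssim N$, $q=1$ and $\tau$ in place of $t$. ■

#### A.2.3 Estimate for the Nyström error

**Lemma 15** *There is a random variable $Z\ge0$ such that $\mathcal D^2\lesssim\Lambda Z$ on $E$, and such that $Z\lesssim\lambda^{2r}$ both in expectation and with probability at least $1-\delta$.*

**Proof** *Uniform sampling.* Let $Z=\min_{h\in\mathcal H_M}\|f_\lambda-h\|_{C_\lambda}^2$. Apply Lemma 11 to $C_\lambda^{-1/2}(K_{x_i}\otimes K_{x_i})C_\lambda^{-1/2}$ over the whole sample. This gives $A\preceq(\frac54+5dt/N)C_\lambda$, so $\mathcal D^2\lesssim\Lambda Z$ by (6).

The centers are i.i.d. from $\rho_X$. Form $\lceil\tau\rceil$ disjoint groups of $k=\lfloor M/\lceil\tau\rceil\rfloor\gtrsim d$ centers. For a group with covariance $\widehat\Sigma$, put $v=(\widehat\Sigma+T)^{-1}f_\lambda$ and $h=\widehat\Sigma v\in\mathcal H_M$. Then $f_\lambda-h=Tv$, and

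$$Z\le\|Tv\|_{C_\lambda}^2=\lambda^2\|v\|_T^2\le\lambda^2\langle f_\lambda,(\widehat\Sigma+T)^{-1}f_\lambda\rangle_K .$$

By Lemma 12 and (8), the right side has mean at most $c_2\lambda^{2r}$ for a constant $c_2$. The groups are independent, so Markov's inequality gives $\mathbb P(Z>ec_2\lambda^{2r})\le e^{-\tau}\le\delta$.

*Leverage scores sampling.* Take $Z=\lambda^{2r}$. Note that $\ell_i=\|K_{x_i}\|_{A^{-1}}^2/N$ and $\ell=\operatorname{Tr}(I-\lambda A^{-1})\le N$. Expanding $(A^{-1}-C_\lambda^{-1})A(A^{-1}-C_\lambda^{-1})\succeq0$ gives

$$I-\lambda A^{-1}\preceq(CC_\lambda^{-1})^2+\lambda C_\lambda^{-1}\widehat CC_\lambda^{-1}.$$

Take traces, and apply Lemma 11 to the scalars $\|K_{x_i}\|^2_{C_\lambda^{-1}}/(C_0\lambda^{-\gamma})$. With (6), this yields

$$\ell\le\mathcal N(\lambda)+\frac1N\sum_i\|K_{x_i}\|_{C_\lambda^{-1}}^2\lesssim\lambda^{-\gamma}+\frac{dt}N\lesssim\lambda^{-\gamma}.$$

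Hence $M\ge20\,\ell t/\beta$, provided the constant $c$ in Theorem 7 is large enough.

Condition on the inputs and on $\pi$. Let $\widetilde C$ be the average of $K_{x_i}\otimes K_{x_i}/(N\pi_i)$ over the $M$ sampled indices. Each term has mean $\widehat C$, and has norm at most $\ell/\beta$ after multiplication by $A^{-1/2}$ on both sides. So Lemma 11 gives $\widetilde C+\lambda I\succeq\frac12A$.

Let $v$ be the component of $f_\lambda$ orthogonal to $\mathcal H_M$ in $\mathcal H$. Then $\widetilde Cv=0$. By (8), and by (1) with every $u_j=v$,

$$\tfrac12\|v\|_A^2\le\lambda\|v\|_K^2=\lambda\langle v,f_\lambda\rangle_K\le R\lambda^r\|v\|_{C_\lambda}\le R\lambda^r\sqrt\Theta\,\|v\|_A .$$

Thus $\mathcal D^2\le\|v\|_A^2\le4\Theta R^2\lambda^{2r}$, and Lemma 13 completes the proof. ■

### A.3 Proofs of Main Results

**Proof of Lemma 6.** Let $z_j=\frac1n\sum_{i\in I_j}y_iK_{x_i}$. Up to an additive constant, the $j$-th objective equals $\|f-A_j^{-1}z_j\|_{A_j}^2$. Hence $\hat f_j=G_jz_j$, where $G_j=Q_jA_j^{-1}$ and $Q_j$ is the $A_j$-orthogonal projection onto $\mathcal H_M$.

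The identity in (3) therefore holds with $w_i=G_jK_{x_i}/N$ for $i\in I_j$. Since $A_j^{1/2}G_jA_j^{1/2}$ is an orthogonal projection in $\mathcal H$, we have $G_j\widehat C_jG_j\preceq G_jA_jG_j=G_j\preceq A_j^{-1}$. Consequently

$$\sum_i\|w_i\|_\rho^2=\frac1{Nm}\sum_j\operatorname{Tr}(CG_j\widehat C_jG_j)\le\frac{\operatorname{Tr}(CH)}N\le\frac{\Theta\,\mathcal N(\lambda)}N .$$

With the labels $f_\rho(x_i)$, the vector $z_j$ becomes $A_jf_\lambda+\xi_j-\lambda f_\lambda$, where $\xi_j=\frac1n\sum_{i\in I_j}\eta(x_i)K_{x_i}$. So $\tilde f-f_\lambda$ is the mean of

$$u_j=(Q_j-I)f_\lambda+Q_jA_j^{-1}(\xi_j-\lambda f_\lambda).$$

The two terms are $A_j$-orthogonal. Hence, for any $h\in\mathcal H_M$,

$$\|u_j\|_{A_j}^2\le\|f_\lambda-h\|_{A_j}^2+2\|\xi_j\|_{A_j^{-1}}^2+2\lambda^2\|f_\lambda\|_{A_j^{-1}}^2 .$$

By Cauchy–Schwarz, $\langle\xi_j,v\rangle_K^2\le\|v\|_{A_j}^2\cdot\frac1n\sum_{i\in I_j}\eta(x_i)^2$ for all $v$, so $\|\xi_j\|_{A_j^{-1}}^2\le\frac1n\sum_{i\in I_j}\eta(x_i)^2$. Averaging over $j$, using $H\preceq\Theta C_\lambda^{-1}$ and applying (1) gives (2). ■

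**Proof of Theorem 7.** On $E$, Lemmas 6 and 13–15 give

$$\|\tilde f-f_\rho\|_\rho^2\lesssim\Lambda^2\big(Z+\|\eta\|_N^2+\lambda^{2r}\big),\qquad W:=\sum_i\|w_i\|_\rho^2\lesssim\Lambda\lambda^{2r}. \tag{9}$$

Condition on everything except the labels. The variables $y_i-f_\rho(x_i)$ are then independent, centered and bounded by $2B$. By (3), the conditional expectation of $\|\bar f-f_\rho\|_\rho^2$ is at most $\|\tilde f-f_\rho\|_\rho^2+4B^2W$.

*In expectation.* By (9) and Lemmas 14 and 15, the event $E$ contributes $\lesssim\Lambda^2\lambda^{2r}$. By (5), its complement contributes $\lesssim\lambda^2\le\lambda^{2r}$.

*In probability.* With probability at least $1-3\delta$, the event $E$ holds and $Z+\|\eta\|_N^2\lesssim\tau\lambda^{2r}$. By (9), this proves the claim for the conditional expectation.

Finally, independent centered Hilbert space variables with $\|X_i\|\le b_i$ satisfy

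$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|^2>2\tau\sum_ib_i^2\Big)\le2e^{-\tau}$$

(Pinelis, 1994, Theorem 3.5). Applied conditionally to (3), this gives $\|\bar f-\tilde f\|_\rho^2\le8B^2\tau W$ outside a further event of probability at most $\delta$. Together with (9), this proves the theorem. ■

### A.4 Proofs of the Counterexamples

Both examples use a finite space $\mathcal X$. Let $\rho_x$ be the mass of $x$ and put $\nu_x=\rho_xK(x,x)$. Since $C\succeq\rho_xK_x\otimes K_x$,

$$\|K_x\|_{C_\mu^{-1}}^2\le\frac{K(x,x)}{\nu_x+\mu}\le\rho_x^{-1}(\nu_x/\mu)^\theta\qquad\text{for all }\theta\in[0,1]. \tag{10}$$

**Proof of Proposition 9.** Take two groups of $J_1=\lceil N^{r\gamma/(2r+\gamma)^2}\rceil$ and $J_2=\lfloor\lambda^{-\gamma}\rfloor$ points. A point of group $i$ has mass $1/(2J_i)$ and $K(x,x)=J_i^{1-1/\gamma}$, and $K$ vanishes off the diagonal. Let $y=f_\rho(x)$, where $f_\rho=L^rg$ and $g$ is the indicator of group 1. The assumptions follow from (10).

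With probability tending to one, every point of group 2 occurs at least $N/(4J_2)$ times. The copies of a point that occurs $N_x$ times have total leverage $N_xK(x,x)/(N_xK(x,x)+\lambda N)$. This is always at most $1$, and it is at least $1/5$ in group 2. So one draw selects a given point of group 1 with probability at most $5/J_2$, and all $M$ draws miss it with probability at least $N^{-o(1)}$.

Given the inputs, these events are pairwise negatively correlated. The number of missed points in group 1 thus has diverging mean, and variance at most its mean. By Chebyshev's inequality, some point is missed with probability tending to one. The estimator vanishes there, so

$$\|\bar f-f_\rho\|_\rho^2\gtrsim J_1^{-1-2r/\gamma}\gtrsim\lambda^r.\qquad■$$

**Proof of Proposition 10.** Here $\lambda=N^{-1/\alpha}$ and $r<1/2$. Put $s=(\log k)^{-2/\alpha}$ and $J=\lceil e^k\rceil$, and let $N\to\infty$ with $k$ fixed. Identify $\mathcal H$ with $\mathbb R^{J+2}$, with orthonormal basis $\xi,\zeta,\chi_1,\dots,\chi_J$, and define the problem by the following table.

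| point $x$ | mass | $K_x$ |
|---|---|---|
| $a_i$, $1\le i\le J$ | $k/N$ | $(sN\lambda k^{1/\alpha-1})^{1/2}\chi_i$ |
| $b_1$ | $1/2$ | $\lambda^{1/2}\xi$ |
| $b_2$ | $1/N$ | $(sN\lambda)^{1/2}(\xi+\zeta)$ |
| $b_3$ | the rest | $\lambda(\zeta+\sum_i\chi_i)$ |

For large $N$ we have $K(x,x)\le2$, and (10) gives $C_1=2s^\alpha$ and $C_0=1$. Let $y=f_\rho(x)$ with $f_\rho=\lambda^{r-1/2}(\xi-\zeta)$. Then $|f_\rho|\le\lambda^r$, and Hölder's inequality gives

$$\|L^{-r}f_\rho\|_\rho\le\|f_\rho\|_\rho^{1-2r}\|f_\rho\|_K^{2r}\le2 .$$

Consider the event that:

- exactly one $a_i$ is absent from the sample;
- all the other $a_i$ are centers, as are $b_1$ and $b_3$;
- $b_2$ occurs exactly once and is not a center.

The counts of the $a_i$ and of $b_2$, among centers and among non-centers, converge to independent Poisson variables. So the probability of this event tends to

$$Je^{-k}(1-e^{1-k})^{J-1}\cdot\frac1{ek}\ \ge\ \frac{e^{-2e-1}}k\ >\ \frac{e^{-7}}k .$$

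On this event, say with $a_1$ absent, the elements of $\mathcal H_M$ are

$$\lambda^{r-1/2}\Big(u\xi+w(\zeta+\chi_1)+\sum_{i\ge2}z_i\chi_i\Big).$$

Let $\hat q$ be the empirical frequency of $b_1$. The objective divided by $\lambda^{2r}$ equals

$$\hat q(u-1)^2+s(u+w)^2+u^2+2w^2$$

plus a nonnegative remainder, which is at most $\lambda(2w+1)^2$ when $z=0$. Since $\hat q\to1/2$ in probability, strong convexity shows that the minimizer has $w\to-s/(7s+6)$ in probability on this event. The point $a_1$ alone then contributes

$$sk^{1/\alpha}w^2\lambda^{2r}\ge\tfrac1{200}\,s^3k^{1/\alpha}\lambda^{2r}$$

to the squared error, outside an event of vanishing probability. ■
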